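# A Short Convergence Proof for Natural Policy Gradient with Bayesian Network Policies

Claude

*Autonomous unpublished manuscript*

**Keywords:** natural policy gradient, Bayesian network, Markov potential games, likelihood ratio

## Summary

Chen et al. (2026) bound the average Nash gap of natural policy gradient (NPG) with Bayesian network (BN) policies in Markov potential games (MPGs) by $O(1/K)$. We give a short, self-contained proof of this theorem, with a smaller constant and a wider range of step sizes.

## Contribution(s)

1. A proof of potential ascent that uses only $e^x\ge 1+x$ and, for $|x|\le1$, $e^x\le 1+x+x^2$.
   **Context:** The existing proof passes through hybrid policies and controls their interaction by the Cauchy–Schwarz, Young and Pinsker inequalities and a chain rule for KL divergence (Chen et al., 2026).
2. An $O(1/K)$ bound that implies Theorem 1 of Chen et al. (2026) and has no explicit dependence on the graph, the number of agents or the number of actions.
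   **Context:** The earlier bound is exponential in the maximum in-degree. Even for product policies, the bound of Sun et al. (2023) carries a factor $\sqrt n$ for $n$ agents.

## Abstract

We reprove the $O(1/K)$ convergence of BN-NPG to near-Nash policies in MPGs. On any directed acyclic graph (DAG), the log-likelihood ratio of two consecutive joint policies is a sum of one term per agent. Bounding the ratio below by one plus its logarithm shows that each step raises the potential by at least a multiple of the summed advantage variances. These variances dominate the Nash gap, and the theorem follows by telescoping. The optimality guarantee for fully correlated policies is a corollary.

## 1 Introduction

In a potential game, an agent who improves alone also raises the potential. NPG is harder to analyze because all agents move at once. The usual remedy is to switch the agents to their new policies one at a time and estimate how much the earlier switches disturb the later ones. With BN policies this is laborious, since a switch also changes the distribution of the parent actions that other agents observe. Chen et al. (2026) carry out this estimate, and then pay an exponential factor to convert the new parent distributions back to the old ones.

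We take every expectation over actions under the old policy, so the new policy enters only through a likelihood ratio. The potential's $Q$-function is nonnegative, so a pointwise lower bound on that ratio is enough. The bound we use is a sum over agents. No interaction term appears, and no parent distribution has to be converted.

## 2 Related work

**Natural policy gradient in potential games.** For product policies in MPGs, Zhang et al. (2022) prove potential ascent through hybrid policies, with step size of order $1/n$. Sun et al. (2023) and Alatur et al. (2024) allow order $1/\sqrt n$. Sun et al. obtain the $O(1/K)$ rate from an advantage gap by interpolating between the NPG and greedy updates, and Chen et al. (2026) extend that analysis to BN policies. We keep their outline of ascent, comparison with the Nash gap, and telescoping, but replace the proofs of the first two steps.

The closest precedent for our ascent lemma is Lemma 4.3 of Cen et al. (2022). It treats static games with product policies and already permits a step size with no explicit $n$. As we recall it, its proof also compares a likelihood ratio with its logarithm, so we claim no priority for using that comparison in games.

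**Likelihood ratios and advantage variances.** Applying $x\ge1+\log x$ to a likelihood ratio weighted by a nonnegative reward is the expectation-maximization bound for policy search (Dayan & Hinton, 1997; Le Roux, 2016). Palaiopanos et al. (2017) use the related Baum–Eagon inequality for linear multiplicative weights in congestion games. The variance inequality (8) below is Lemma 1 of Asad et al. (2024), stated there for one agent, and we include its one-line proof. Our contribution is to combine these devices into a proof of the BN theorem.

## 3 Preliminaries

We use the setting of Chen et al. (2026). There are $n$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, a transition kernel, rewards $r_i(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$. For a reward function $u$ and a stationary joint policy $\pi$, let $V_u^\pi$ and $Q_u^\pi$ be the discounted value and action-value functions. Put $V_u^\pi(\rho):=\mathbb E_{s\sim\rho}V_u^\pi(s)$ and $d^\pi(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid s_0\sim\rho,\pi)$.

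**Bayesian network policy.** Fix a DAG on the agents, numbered so that the parent set $\mathcal P^i$ of agent $i$ lies in $\{1,\dots,i-1\}$. A BN policy has the form
$$\pi(a|s)=\prod_{i=1}^n\pi_i(a_i|s,a_{\mathcal P^i}).$$
It is *positive* if all its factors are positive, as they are under softmax parameterization. A *deviation by agent $i$* replaces $\pi_i$ by any local policy $\pi_i'(\cdot|s,a_{\mathcal P^i})$ and keeps the other factors.

**Definition 1** (Markov potential game). The game is an MPG with potential $\phi(s,a)\in[0,\phi_{\max}]$ if $\Phi^\pi:=V_\phi^\pi$ satisfies
$$V_{r_i}^{\pi'}(s)-V_{r_i}^{\pi}(s)=\Phi^{\pi'}(s)-\Phi^{\pi}(s)$$
for every state $s$, BN policy $\pi$, agent $i$ and deviation $\pi'$ by $i$.

**Definition 2** (Gaps). $\text{NE-gap}(\pi)$ is the maximum of $V_{r_i}^{\pi'}(\rho)-V_{r_i}^\pi(\rho)$ over agents $i$ and deviations $\pi'$ by $i$. Also, $\text{optimality-gap}(\pi):=\max_{\pi^*}\Phi^{\pi^*}(\rho)-\Phi^\pi(\rho)$.

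**Notations.** Given a positive BN policy $\pi$, write $\mathbb E_s$ for expectation over $a\sim\pi(\cdot|s)$. Summing out agents $n,\dots,i+1$ shows that the law of $a_i$ given $a_{\mathcal P^i}$ is $\pi_i(\cdot|s,a_{\mathcal P^i})$. Define
$$A^\pi_{u,i}(s,a_{\mathcal P^i},a_i):=\mathbb E_s[Q_u^\pi(s,a)\mid a_{\mathcal P^i},a_i]-\mathbb E_s[Q_u^\pi(s,a)\mid a_{\mathcal P^i}],$$
which has mean zero given $a_{\mathcal P^i}$. The advantage of agent $i$ is $A_i^\pi:=A^\pi_{r_i,i}$. Its maximum and conditional variance are
$$m_i^\pi(s,a_{\mathcal P^i}):=\max_{b\in\mathcal A_i}A_i^\pi(s,a_{\mathcal P^i},b)\ge0,\qquad v_i^\pi(s,a_{\mathcal P^i}):=\mathbb E_s[(A_i^\pi)^2\mid a_{\mathcal P^i}].$$
We omit arguments and the superscript $\pi$ when they are clear.

## 4 Convergence of BN natural policy gradient

Starting from a positive $\pi^0$, BN-NPG with step size $\eta$ produces the positive policies
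$$\pi_i^{k+1}(a_i|s,a_{\mathcal P^i})\propto\pi_i^k(a_i|s,a_{\mathcal P^i})\exp\!\left(\frac{\eta A_i^{\pi^k}(s,a_{\mathcal P^i},a_i)}{1-\gamma}\right).\tag{1}$$
This is the update for which Chen et al. (2026) state their theorem. Fix a horizon $K\ge1$.

**Assumption 1** (State exploration). $M:=\sup_\pi\max_s1/d^\pi(s)$ is finite.

**Assumption 2** (Best actions along the run). The constants $c,\delta>0$ satisfy the following for all $k<K$, $i$, $s$ and $a_{\mathcal P^i}$. The actions maximizing $A_i^{\pi^k}(s,a_{\mathcal P^i},\cdot)$ have total probability at least $c$ under $\pi_i^k(\cdot|s,a_{\mathcal P^i})$, and every other action falls short of the maximum by at least $\delta$.

Chen et al. make Assumption 1 and two further assumptions: the best action beats the second best by $\delta$ under every policy, and every local action probability is at least $\nu>0$ at every iteration. These imply Assumption 2 with $c=\nu$.

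The proof, in Appendix A, has two lemmas. Lemma 1 evaluates a deviation by one agent, and Lemma 2 bounds the gain when all agents move together.

**Theorem 1** (Convergence of BN-NPG). *In an MPG with any fixed DAG, let Assumptions 1–2 hold and let $0<\eta\le\frac{(1-\gamma)^2}{2\phi_{\max}}$. Then the iterates (1) satisfy*
$$\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)\le\frac{2M\phi_{\max}}{\eta\,c\,\delta\,K}.\tag{2}$$

To recover Theorem 1 of Chen et al., put $A_{\max}:=\max_i|\mathcal A_i|$ and $\kappa:=\max_i|\mathcal P^i|$. Take $c=\nu$ and their step size $\eta=\frac{(1-\gamma)^2}{2\sqrt n(1+A_{\max})\phi_{\max}}$, which lies in our range. Since $\nu\le1$, the right side of (2) is
$$\frac{2M\phi_{\max}}{K(1-\gamma)}\cdot\frac{2\sqrt n(1+A_{\max})\phi_{\max}}{\nu\delta(1-\gamma)}\;\le\;\frac{2M\phi_{\max}}{K\nu^\kappa(1-\gamma)}\left(1+\frac{2\sqrt n(1+A_{\max})\phi_{\max}}{\nu\delta(1-\gamma)}\right),$$
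and the last expression is exactly their bound.

At our largest step size, the bound (2) equals $\frac{4M\phi_{\max}^2}{(1-\gamma)^2c\delta K}$. Any dependence on $n$ or the DAG is then confined to $M$, $\phi_{\max}$, $c$ and $\delta$.

**Remark 4.1** (Why Assumption 2 is stated along the run). Read literally, the two further assumptions of Chen et al. are incompatible once some agent has two actions. Advantages are continuous on the connected set of positive policies, so a uniform gap makes each best action independent of the policy. By (1), its log-odds against any other action then grow by at least $\eta\delta/(1-\gamma)$ per step, which forces $\nu=0$.

Our proof makes no use of this conflict. Assumption 2 holds with some constants on every finite run. It can also hold uniformly in $K$, for example with one agent, one state and distinct rewards.

**Remark 4.2** (The regularized results). Theorems 3 and 4 of Chen et al. concern log-barrier updates, which we do not analyze. As stated, their bounds already follow from $\text{NE-gap}\le1/(1-\gamma)$. In their notation, $\nu_\lambda\le\min\{1,\lambda(1-\gamma)^2/4\}$ and $\delta\le1/(1-\gamma)$. Their additive term therefore satisfies $R_\lambda\ge\frac{2\lambda}{\nu_\lambda^2(1-\gamma)\delta}\ge\frac{8}{(1-\gamma)^2}$, and the same holds with $\bar\delta$ in place of $\delta$.

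### 4.1 Optimality for fully correlated BN policies

On the complete DAG, the local advantages add up to the joint advantage of the potential. This gives a sharper form of Theorem 2 of Chen et al., with $M/\nu^n$ in place of a factor of at least $M^2/\nu^{2n}$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\mathcal P^i=\{1,\dots,i-1\}$ for all $i$, and that all local action probabilities of $\pi^0,\dots,\pi^{K-1}$ are at least $\nu$. Then*
$$\frac1K\sum_{k=0}^{K-1}\text{optimality-gap}(\pi^k)\le\frac{2M\phi_{\max}}{\eta\,\nu^n\,\delta\,K}.$$

## 5 Conclusion

The $O(1/K)$ rate of BN-NPG follows from a pointwise bound on one likelihood ratio and an elementary variance inequality. Because the pointwise bound is additive over agents, the proof for an arbitrary DAG is no longer than the proof for product policies. The factors $\nu^{-\kappa}$ and $\sqrt n(1+A_{\max})$ disappear along with the estimates that produced them.

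## References

P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

R. Asad, R. Babanezhad, I. Laradji, N. Le Roux, and S. Vaswani. Fast convergence of softmax policy mirror ascent. arXiv:2411.12042, 2024.

S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

D. Chen, Z. Zhang, Y. Ling, and Q. Zhang. Natural policy gradient for Bayesian network policies in Markov potential games. *Reinforcement Learning Journal*, 7, 2026.

P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9(2), 1997.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.

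G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. arXiv:1703.01138, 2017.

Y. Sun, T. Liu, R. Zhou, P. R. Kumar, and S. Shahrampour. Provably fast convergence of independent natural policy gradient for Markov potential games. In *NeurIPS*, 2023.

R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. In *NeurIPS*, 2022.

# Supplementary Materials

## A Proof of Convergence

We use the performance difference identity (Kakade & Langford, 2002). For any reward $u$, positive $\pi$ and stationary joint policy $\pi'$,
$$V_u^{\pi'}(\rho)-V_u^\pi(\rho)=\frac1{1-\gamma}\sum_sd^{\pi'}(s)\,\mathbb E_s\big[(L-1)\,Q_u^\pi\big],\qquad L:=\frac{\pi'(a|s)}{\pi(a|s)}.\tag{3}$$
Indeed, both sides equal $\mathbb E^{\pi'}\sum_t\gamma^t\big(Q_u^\pi(s_t,a_t)-V_u^\pi(s_t)\big)$: the left by the Bellman equation and telescoping, and the right by the definition of $d^{\pi'}$.

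### A.1 Lemma 1

**Lemma 1** (One agent moves). Under Assumption 1, every positive BN policy $\pi$ in an MPG satisfies

(a) $\text{NE-gap}(\pi)\le\Gamma(\pi):=\frac1{1-\gamma}\sum_s\sum_i\mathbb E_s[m_i]$;

(b) $A_i=A_{\phi,i}$ for every $i$.

*Proof.* Let $\pi'$ be a deviation by $i$. Then $L=\pi_i'/\pi_i$ depends on $a$ only through $(a_{\mathcal P^i},a_i)$ and has mean one given $a_{\mathcal P^i}$. Hence
$$\mathbb E_s[(L-1)Q_u^\pi]=\mathbb E_s[(L-1)A_{u,i}]=\mathbb E_s[LA_{u,i}],$$
and (3) becomes
$$V_u^{\pi'}(\rho)-V_u^\pi(\rho)=\frac1{1-\gamma}\sum_sd^{\pi'}(s)\,\mathbb E_s\Big[\sum_b\pi_i'(b|s,a_{\mathcal P^i})A_{u,i}(s,a_{\mathcal P^i},b)\Big].\tag{4}$$

For (a), take $u=r_i$. The inner sum is at most $m_i$, every $m_j$ is nonnegative, and $d^{\pi'}(s)\le1$.

For (b), let $\pi_i'$ play a fixed action $b$ at one pair $(s,a_{\mathcal P^i})$ and agree with $\pi_i$ elsewhere. The inner sum vanishes at all other pairs. So (4) equals $A_{u,i}(s,a_{\mathcal P^i},b)$ times a positive number that does not depend on $u$. By Definition 1, its left side is the same for $u=r_i$ and $u=\phi$. □

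### A.2 Lemma 2

Put $\beta:=\eta/(1-\gamma)$ and $D:=\phi_{\max}/(1-\gamma)$. The step size condition of Theorem 1 reads $\beta D\le\frac12$.

**Lemma 2** (All agents move). Under Assumption 1, if $\beta D\le\frac12$, then
$$\Phi^{\pi^{k+1}}(\rho)-\Phi^{\pi^k}(\rho)\ge\frac{\beta}{2M(1-\gamma)}\sum_s\sum_i\mathbb E_s[v_i],\tag{5}$$
where $\mathbb E_s$ and $v_i$ refer to $\pi^k$.

*Proof.* Fix $s$ and write $Q:=Q_\phi^{\pi^k}(s,a)\in[0,D]$. By Lemma 1(b),
$$\mathbb E_s[Q\mid a_{\mathcal P^i},a_i]=\mathbb E_s[Q\mid a_{\mathcal P^i}]+A_i.$$
Thus $|A_i|\le D$. Multiply this identity by $A_i$, which has mean zero given $a_{\mathcal P^i}$, and take expectations:
$$\mathbb E_s[QA_i]=\mathbb E_s[A_i^2]=\mathbb E_s[v_i].\tag{6}$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the normalizer in (1) satisfies
$$Z_i:=\mathbb E_s[e^{\beta A_i}\mid a_{\mathcal P^i}]\le1+\beta^2v_i\le e^{\beta^2v_i}.$$
Using $e^x\ge1+x$, we get, for every joint action $a$,
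$$L=\frac{\pi^{k+1}(a|s)}{\pi^k(a|s)}=\prod_i\frac{e^{\beta A_i}}{Z_i}\ge\exp\Big(\sum_i(\beta A_i-\beta^2v_i)\Big)\ge1+\sum_i(\beta A_i-\beta^2v_i).\tag{7}$$

Multiply (7) by $Q\ge0$ and take expectations. By (6) and $Q\le D$,
$$\mathbb E_s[(L-1)Q]\ge(\beta-\beta^2D)\sum_i\mathbb E_s[v_i]\ge\frac\beta2\sum_i\mathbb E_s[v_i].$$
Insert this into (3) with $u=\phi$, and use $d^{\pi^{k+1}}(s)\ge1/M$. □

### A.3 Proof of Theorem 1

*Proof.* Fix $k<K$, $i$, $s$ and $a_{\mathcal P^i}$, and write $p(b):=\pi_i^k(b|s,a_{\mathcal P^i})$. In the pairwise formula for the variance, keep only the pairs in which exactly one action is a maximizer. By Assumption 2 and $\sum_bp(b)A_i(b)=0$,
$$\begin{aligned}v_i&=\frac12\sum_{b,b'}p(b)p(b')\big(A_i(b)-A_i(b')\big)^2\\&\ge c\sum_bp(b)\big(m_i-A_i(b)\big)^2\ge c\delta\sum_bp(b)\big(m_i-A_i(b)\big)=c\delta\,m_i.\end{aligned}\tag{8}$$
So (5) gives $\Phi^{\pi^{k+1}}(\rho)-\Phi^{\pi^k}(\rho)\ge\frac{\beta c\delta}{2M}\Gamma(\pi^k)$. Summing over $k$ and using $\Phi\in[0,D]$,
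$$\sum_{k=0}^{K-1}\Gamma(\pi^k)\le\frac{2MD}{\beta c\delta}=\frac{2M\phi_{\max}}{\eta c\delta}.\tag{9}$$
Lemma 1(a) now gives (2). □

### A.4 Proof of Corollary 1

*Proof.* Let $\pi=\pi^k$ with $k<K$. As in Chen et al. (2026), we telescope along the nested parent sets. By Lemma 1(b),
$$A_i=\mathbb E_s[Q^\pi_\phi\mid a_1,\dots,a_i]-\mathbb E_s[Q^\pi_\phi\mid a_1,\dots,a_{i-1}].$$
Each parent profile has probability at least $\nu^{n-1}$, and $m_i\ge0$. Hence, for all $(s,a)$,
$$Q_\phi^\pi(s,a)-\Phi^\pi(s)=\sum_iA_i\le\sum_im_i(s,a_{\mathcal P^i})\le\nu^{1-n}\sum_i\mathbb E_s[m_i].$$
Apply (3) with $u=\phi$ and $\pi'$ optimal. Its term $\mathbb E_s[(L-1)Q_\phi^\pi]$ is the average of the left side above over $a\sim\pi'(\cdot|s)$. Since $d^{\pi'}(s)\le1$, we obtain $\text{optimality-gap}(\pi^k)\le\nu^{1-n}\Gamma(\pi^k)$. The claim follows from (9) with $c=\nu$. □
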